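# The Limits of Fast Convex Optimization for Two-Layer Networks: An Exponential Separation of ReLU and Gated ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many products with the data matrix are needed to train a two-layer network once its activation patterns are given. Mishkin, Sahiner and Pilanci showed that ReLU and gated ReLU networks are equivalent without regularization, and solved the regularized gated problem in $O(\epsilon^{-1/2})$ iterations. We prove that weight decay separates the two problems exponentially. For a condition number $\kappa$ that involves no smallest singular value, the gated problem takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ passes over the data at small $\epsilon$, while the ReLU problem takes $\Omega(\sqrt{\kappa/\epsilon})$. The ReLU lower bound allows randomized methods that return networks of any width. It holds when the global optimum is one neuron whose pattern is known, and also for Gaussian gates. We match it up to a factor $O(\sqrt{\log(2P+1)})$ for $P$ patterns, with no dependence on Lagrange multipliers or on the shape of the cones. Finally, no dimension-free number of passes can compute a cone decomposition of approximately minimal norm.

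## 1. Introduction

Training a two-layer ReLU network becomes a convex problem once the activation patterns of its neurons are fixed (Pilanci & Ergen, 2020). The resulting program, C-ReLU, is a group lasso with polyhedral cone constraints. At scale, it is solved by methods that use the data matrix $X$ only through matrix products.

Mishkin, Sahiner & Pilanci (2022) developed such methods. They observed that dropping the constraints gives the training problem C-GReLU of a *gated* ReLU network. Without regularization, a *cone decomposition* turns a gated solution into a ReLU solution. They solve C-GReLU in $O(\epsilon^{-1/2})$ iterations. For C-ReLU they bound the dual error after $O(1/\epsilon)$ exact augmented Lagrangian (AL) steps, with a constant that depends on the optimal multipliers. The ReLU problem is much slower in their experiments, and they ask for a cone decomposition method suited to GPUs.

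This paper determines how far these guarantees can be improved. Let $\lambda$ be the regularization strength, $R$ the group norm of the solution, and $P$ the number of patterns. Normalize $\|X\|,\|y\|\le1$ and put $\kappa=R/\lambda$. A *pass* multiplies $X^\top$ and then $X$ by a block of vectors. Table 1 summarizes the results.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Gated ReLU | $O(\sqrt\kappa\,\log(1/\epsilon))$ | $\Omega(\sqrt\kappa\,\log(\lambda R/\epsilon))$ |
| ReLU | $O(\sqrt{\kappa\log(2P+1)/\epsilon})$ | $\Omega(\sqrt{\kappa/\epsilon})$ |
| Cone decomposition, any approximation factor | | no dimension-free bound |

*Table 1. Passes needed for error $\epsilon$, when $\kappa\ge1$, $\lambda R\le1/400$ and $\epsilon<10^{-9}\lambda R$. The gated bounds match once $\epsilon\le(\lambda R)^2$.*

Our contributions are:

- A lower bound for the ReLU training objective itself. A method cannot evade it by leaving the cones, adding neurons, or solving the gated problem first.
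- A method for the ReLU problem that matches this bound up to $O(\sqrt{\log(2P+1)})$, however narrow the cones are.
- A method for the gated problem with an optimal global linear rate that does not depend on $P$.
- An example on which matrix products cannot find a good cone decomposition, although one exists with blow-up at most $3/2$.

### 1.1. Related Work

**Convex Neural Networks.** Gated networks are due to Fiat et al. (2019). Bai et al. (2023) solve C-ReLU by ADMM, using linear system solves, with an instance-dependent linear rate. CRONOS (Feng et al., 2024) combines ADMM with preconditioned conjugate gradients and has an $O(1/\epsilon)$ guarantee. Kim & Pilanci (2024) bound the norm blow-up of cone decompositions on Gaussian data. We know of no earlier oracle lower bound for these programs.

**Lower Bounds.** Our instances contain the classical chain construction (Nemirovski, 1992; Nesterov, 2004). We handle randomized methods with a variant of the block Krylov reduction of Chewi et al. (2023). The closest result is that of Ouyang & Xu (2021), who prove $\Omega(1/\epsilon)$ and $\Omega(\epsilon^{-1/2})$ bounds for convex and strongly convex problems with affine constraints. Kornowski & Shamir (2025) treat linear separability. These results concern explicit constraints, whereas a ReLU network is free to change its patterns.

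**Accelerated Methods.** Error bounds give linear convergence for the group lasso with instance-dependent constants (Tseng, 2010). We instead accelerate a maximum of smooth functions, following Nesterov (2004, §2.3); see also Zhang & Lan (2022). Recovering a primal point from the history of a dual method is the idea behind accuracy certificates (Nemirovski et al., 2010). The regularizer in our ReLU method is adapted from Sherman (2017) and Cohen et al. (2021).

## 2. Convex Reformulations and Passes

Let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\lambda>0$. Norms are Euclidean or spectral, and $(t)_\pm=\max\{\pm t,0\}$. A network is a finite list $\mathcal N=\{(\sigma_j,v_j)\}$ with $\sigma_j=\pm1$ and $v_j\in\mathbb R^d$. Its predictions, norm and objective are
$$h_{\mathcal N}=\sum_j\sigma_j(Xv_j)_+,\qquad \|\mathcal N\|=\sum_j\|v_j\|,\qquad F(\mathcal N)=\tfrac12\|h_{\mathcal N}-y\|^2+\lambda\|\mathcal N\|.$$
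This is the weight-decay objective after the two layers are balanced (Mishkin et al., 2022, Lemma A.1).

### 2.1. The Two Programs

Gates $g_1,\dots,g_P\in\mathbb R^d$ define patterns $D_i=\operatorname{diag}(\mathbb 1(Xg_i\ge0))$ and cones $\mathcal K_i=\{v:S_iXv\ge0\}$, where $S_i=2D_i-I$. The programs are
$$\text{C-ReLU:}\quad\min_{v_i,w_i\in\mathcal K_i}\ \tfrac12\Big\|\sum_iD_iX(v_i-w_i)-y\Big\|^2+\lambda\sum_i(\|v_i\|+\|w_i\|),$$
$$\text{C-GReLU:}\quad\min_{u_i\in\mathbb R^d}\ \tfrac12\Big\|\sum_iD_iXu_i-y\Big\|^2+\lambda\sum_i\|u_i\|.$$
A feasible point of C-ReLU is a network with the same objective value. A cone decomposition of $u_i$ is a pair $v_i,w_i\in\mathcal K_i$ with $v_i-w_i=u_i$.

Let $p_R$ and $p_R^{\rm G}$ be the least values of the two programs over feasible points of group norm at most $R$. They are the optimal values whenever a minimizer has norm at most $R$.

Throughout, $\|X\|\le1$, $\|y\|\le1$ and $\kappa=R/\lambda$. For unnormalized data, take $\kappa=\|X\|^2R/\lambda$ and measure errors in units of $\|y\|^2$.

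### 2.2. Counting Passes

A *method* knows $y,\lambda,R$, the gates and their patterns. In one pass it chooses $Z\in\mathbb R^{n\times m}$ and receives $X^\top Z$. It then chooses $W\in\mathbb R^{d\times m}$ and receives $XW$. It may use randomness and any amount of other computation. We call it a *$(T,m)$-method* if it makes $T\ge1$ passes with block size $m$, whatever the dimensions.

For the ReLU problem, a method returns any network $\mathcal N$, and its error is $F(\mathcal N)-p_R$. For the gated problem it returns a point of C-GReLU, whose value is compared with $p_R^{\rm G}$.

Each gradient evaluation in the first-order solvers of Mishkin et al. uses $O(1)$ passes with $m=O(P)$. The same holds for full-batch gradient descent or Adam, with $m$ equal to the width. The model does not charge for side computations. Lower bounds in it need $d>mT$, since otherwise a method can read all of $X$.

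## 3. Separation of ReLU and Gated ReLU

This section gives the lower bounds; the proofs are in Appendix A. Every minimizer has norm at most $1/(2\lambda)$, so we work in the range
$$\lambda\le R\le\frac1{400\lambda}.\tag{1}$$
In this range $\kappa\ge1$ and $\lambda\le1/20$.

**Theorem 3.1.** *Assume (1) and fix a $(T,m)$-method. In each of the following settings there are data $(X,y)$ on which*
$$\mathbb E\,[F(\mathcal N)-p_R]\ \ge\ 10^{-9}\min\Big\{\lambda R,\ \frac{\kappa}{T^2}\Big\}.$$

*(a) There is one gate, and it is interior to its cone. That cone contains a single neuron of norm $R$ that minimizes $F$ over all networks.*

*(b) The gates are $P\ge3\cdot10^6\,T^2$ independent standard Gaussian vectors, drawn after $(X,y)$ is fixed.*

*The dimensions $n$ and $d$ are polynomial in $T$, $m$, $P$ and $1/\lambda$.*

The proof plants a residual $z$ and studies the correlation $\psi(v)=\langle z,(Xv)_+\rangle$. We want $\psi$ to fall steeply unless $v$ solves a hard linear system. The obstacle is that a very negative value of $\psi$ is as useful as a very positive one, because a network can subtract that neuron.

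We therefore put the weights $(1,-2,1)$ on triples of nearby examples, and use
$$(t+c)_+-2(t)_++(t-c)_+=(|c|-|t|)_+.\tag{2}$$
This makes $\psi$ nonnegative and of size $\lambda$, yet with slope of order one in the residual of the system. The right side of (2) ignores the sign of $c$, which lets a Gaussian gate choose that sign.

Taking $R=1$ and $\lambda=1/T$ with $T\ge400$ gives error at least $10^{-9}/T$. Thus the $O(1/T^2)$ guarantee of Mishkin et al. (2022, Theorem 4.1), which is uniform in $\lambda$, has no analogue for ReLU networks.

For the gated problem, the classical argument for ridge regression gives a much smaller bound. Section 4 shows that its exponential rate is correct.

**Proposition 3.2.** *Assume (1). For every $(T,m)$-method there is a C-GReLU instance with $P=1$ and a minimizer of norm $R$ on which the expected error is at least $\lambda R\,e^{-4T/\sqrt\kappa}/1100$.*

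### 3.1. Hardness of Cone Decompositions

If the output must lie in the given cones, there is no dimension-free rate at all.

**Proposition 3.3.** *Fix $C\ge2$ and a $(T,m)$-method that returns a pair $(v,w)$. There is an instance with $\lambda=1/4$ and one gate, interior to its cone $\mathcal K$, with the following properties.*

*The C-GReLU minimizer $u^*$, which may be given to the method, has a cone decomposition of norm at most $\frac32\|u^*\|$. With probability at least $3/4$, either $(v,w)\notin\mathcal K\times\mathcal K$, or both of the following hold:*

1. *If $v-w=u^*$, then $\|v\|+\|w\|\ge C\|u^*\|$.*
2. *The C-ReLU objective at $(v,w)$ exceeds its minimum by at least $1/64$.*

## 4. Matching Methods

Both of our methods minimize a dual function that is a maximum of quadratics. They then solve the primal problem on the directions seen so far. The proofs are in Appendix B.

### 4.1. A Dual Made of Quadratics

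For the gated problem, let $J=P$, $\sigma_i=1$ and $\Gamma=\{0\}$. For the ReLU problem, let $J=2P$ and list each pattern twice, with signs $\sigma_i=\pm1$. In that case let $\Gamma=\{\gamma\in\mathbb R^n:\gamma\ge0,\ \|\gamma\|\le1\}$. Define
$$\Phi(v)=\tfrac12\Big\|\sum_{i=1}^J\sigma_iD_iXv_i-y\Big\|^2+\sum_{i=1}^J\Big(\lambda\|v_i\|+\max_{\gamma\in\Gamma}\langle-\gamma,S_iXv_i\rangle\Big).$$
In the gated case, $\Phi$ is the C-GReLU objective. In the ReLU case, each constraint has become the penalty $\|(S_iXv_i)_-\|$ with coefficient one. This penalty need not enforce the constraint. It only has to pay for the resulting change in the predictions, which is why the true multipliers will play no role.

For $\xi=(z,\gamma_1,\dots,\gamma_J)\in\mathbb R^n\times\Gamma^J$, put
$$c_i(\xi)=X^\top(\sigma_iD_iz+S_i\gamma_i),\qquad q_0(\xi)=\tfrac12\|z\|^2-\langle y,z\rangle,$$
$$q_i=q_0+\tfrac\kappa2\big(\|c_i\|^2-\lambda^2\big)\quad(1\le i\le J),\qquad G=\max_{0\le i\le J}q_i.$$
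One pass with block size $J$ computes all the vectors $c_i(\xi)$ and $Xc_i(\xi)$. These give the value and gradient of every $q_i$ at $\xi$.

Given subspaces $\mathcal W_i\subseteq\mathbb R^d$ with orthogonal projectors $\Pi_i$, let $\hat v$ minimize $\Phi$ subject to $v_i\in\mathcal W_i$. Define $\hat q_i$ and $\hat G$ by replacing $c_i$ with $\Pi_ic_i$.

**Lemma 4.1.**

*(i) $G\ge-p_R$ in the ReLU case, and $G\ge-p_R^{\rm G}$ in the gated case.*

*(ii) There is $\hat\xi\in\mathbb R^n\times\Gamma^J$ with $\|\hat z\|\le1$ and $\hat G(\hat\xi)=-\Phi(\hat v)$.*

*(iii) If $c_i(\xi)\in\mathcal W_i$, then $q_i$ and $\hat q_i$ have the same value and gradient at $\xi$.*

*(iv) In the ReLU case, the network $\{(\sigma_i,\hat v_i)\}$ has objective at most $\Phi(\hat v)$.*

We always let $\mathcal W_i$ be the span of the vectors $c_i$ computed during the run. The action of $X$ on $\mathcal W_i$ is then known, so finding $\hat v$ needs no further pass.

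### 4.2. The Gated ReLU Problem

Here each $q_i$ is $1$-strongly convex and $L$-smooth with $L=1+\kappa$. Starting from $z^0=\zeta^0=0$, run Nesterov's minimax scheme
$$z^{t+1}=\arg\min_z\Big\{\max_i\big[q_i(\zeta^t)+\langle\nabla q_i(\zeta^t),z-\zeta^t\rangle\big]+\tfrac L2\|z-\zeta^t\|^2\Big\},$$
$$\zeta^{t+1}=z^{t+1}+\tfrac{\sqrt L-1}{\sqrt L+1}\,(z^{t+1}-z^t).\tag{3}$$
The dual of each step is a quadratic program in $P+1$ variables. Make passes at $\zeta^0,\dots,\zeta^{T-1}$ and at $z^T$, and return $\hat v$.

**Theorem 4.2.** *After these $T+1$ passes with block size $P$,*
$$\Phi(\hat v)\le p_R^{\rm G}+\exp\big(-T/\sqrt{1+\kappa}\big).$$

### 4.3. The ReLU Problem

The quadratics are no longer strongly convex in $\gamma$. A Euclidean analysis would pay for $\sum_i\|\gamma_i\|^2$, which can be $2P$. We avoid this by weighting each $\gamma_i$ with the multiplier $\mu_i$ of its own quadratic.

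Set $\gamma_0\equiv0$. Let $\Omega$ be the set of $\theta=(\xi,\mu)$ with $\|z\|\le1$, $\gamma_i\in\Gamma$, and $\mu$ a probability vector on $\{0,\dots,J\}$. Define
$$\Psi(\theta)=\tfrac12\|z\|^2+\sum_i\mu_i\|\gamma_i\|^2+12\sum_i\mu_i\log\mu_i,$$
and let $\mathcal B(\theta',\theta)=\Psi(\theta')-\Psi(\theta)-\langle\nabla\Psi(\theta),\theta'-\theta\rangle$ be its Bregman divergence.

**Algorithm 1.** Set $L=1+2\kappa$, $\xi^0=\bar\xi^0=0$, $\delta_i^0=0$, and let $\mu^0$ be uniform. For $t=1,\dots,T$, with $\alpha_t=2/(t+1)$:

1. Make a pass at $\zeta^t=(1-\alpha_t)\bar\xi^{t-1}+\alpha_t\xi^{t-1}$. Let $l_i^t$ be the linearization of $q_i$ at $\zeta^t$.
2. Put $H_t(\xi,\mu)=\sum_i\mu_i\big[t\,l_i^t(\xi)+L(\delta_i^{t-1})^2\big]$ and $\mathcal H_t=(\nabla_\xi H_t,-\nabla_\mu H_t)$. Find $\theta^t=(\xi^t,\mu^t)$ such that
$$\theta^t=\arg\min_{\theta\in\Omega}\big\{\langle\mathcal H_t(\theta^t),\theta\rangle+4L\,\mathcal B(\theta,\theta^{t-1})\big\}.\tag{4}$$
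3. Put $\delta_i^t=\|\gamma_i^t-\gamma_i^{t-1}\|$ and $\bar\xi^t=(1-\alpha_t)\bar\xi^{t-1}+\alpha_t\xi^t$.

Return the network $\mathcal N=\{(\sigma_i,\hat v_i)\}$.

Step (4) is a monotone variational inequality that makes no use of $X$.

**Theorem 4.3.** *Algorithm 1 is well defined. After $T$ passes with block size $2P$, it returns a network of width at most $2P$ with*
$$F(\mathcal N)\le p_R+\frac{112\,(1+2\kappa)\log(2P+1)}{T^2}.$$

The returned neurons may leave the given cones. By Proposition 3.3, any dimension-free guarantee must allow this.

## 5. Conclusion

With weight decay, gated ReLU training admits a uniform linear rate, while ReLU training has optimal rate $1/T^2$ even when the correct pattern is known. The slowdown in passing from C-GReLU to C-ReLU is therefore unavoidable in the worst case for methods built on matrix products.

Two questions remain. We do not know whether the factor $\log(2P+1)$ in Theorem 4.3 is necessary. We have also not optimized or implemented the side computations, so we make no claim about running time in practice.

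## A. Separation of ReLU and Gated ReLU: Proofs

Each proof constructs a random instance. Averaging then gives a fixed instance on which the same bound holds.

### A.1. Hiding a Chain

Let $B\in\mathbb R^{k\times k}$ be lower bidiagonal. Identify $\mathbb R^N$, where $N=k\ell$, with the $k\times\ell$ matrices, and let $\bar A$ be the map $Y\mapsto BY$. For independent Haar orthogonal matrices $U,V$ of order $N$, define
$$A=U\bar AV^\top,\qquad b=U(e_1e_1^\top),\qquad[\phi]=V(\phi e_1^\top)\quad(\phi\in\mathbb R^k).$$
For $u\in\mathbb R^N$, let $\operatorname{tail}(u)=((V^\top u)_{j1})_{T<j\le k}$. Given $\eta>0$, call $u$ *blind* if $\|\operatorname{tail}(u)\|\le\eta\|u\|$. We always take $\ell=\lceil4k(2mT+1)/\eta^2\rceil$.

**Lemma A.1.** *Suppose a method is given $b$, makes $T$ passes with $A$ at block size $m$, and returns $u\in\mathbb R^N$. Then $u$ is blind with probability at least $3/4$.*

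*Proof.* We reveal more than the method asks for. We maintain subspaces $\mathcal L$ and $\mathcal R$ on which $U$ and $V$, respectively, are revealed. Initially $\mathcal L=\operatorname{span}(e_1e_1^\top)$ and $\mathcal R=\{0\}$.

To answer a block of queries $A^\top z$, reveal each $U^\top z$ and add it to $\mathcal L$. Then add $\bar A^\top\mathcal L$ to $\mathcal R$ and reveal $V$ on the result. This determines the answers. A block of queries $Av$ is treated symmetrically. At the end, reveal $V^\top u$ and add it to $\mathcal R$.

Conditional on the method's coins and everything revealed, $U$ and $V$ are independent and uniform among orthogonal matrices with the revealed restrictions. Hence, if $z\notin U\mathcal L$, the component of $U^\top z$ orthogonal to $\mathcal L$ has a uniform direction in $\mathcal L^\perp$. Scale this direction by an independent chi variable with $\dim\mathcal L^\perp$ degrees of freedom, and add an independent standard Gaussian in $\mathcal L$. The result is a standard Gaussian matrix $Y$, independent of the past, with $U^\top z\in\mathcal L+\mathbb RY$. If $z\in U\mathcal L$, take a fresh Gaussian $Y$. The same applies to the queries $v$ and to the output $u$.

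We obtain $2mT+1$ independent Gaussian matrices. Let $\mathcal G\subseteq\mathbb R^\ell$ be the span of all their rows. Row $j$ of $B^\top Y$ depends only on rows $j,j+1$ of $Y$, and row $j$ of $BY$ only on rows $j-1,j$. By induction, after $t$ passes:

- every matrix in $\mathcal R$ has its rows $j>t$ in $\mathcal G$;
- every matrix in $\mathcal L$ has its rows $j>t+1$ in $\mathcal G$.

So the rows $j>T$ of $V^\top u$ lie in $\mathcal G$, and $\|\operatorname{tail}(u)\|\le\|\Pi_{\mathcal G}e_1\|\,\|u\|$. By rotation invariance, $\mathbb E\|\Pi_{\mathcal G}e_1\|^2\le k(2mT+1)/\ell\le\eta^2/4$. Markov's inequality completes the proof. ∎

**The difference chain.** Two of the proofs use $k=2T$, $B_{jj}=\frac12$ and $B_{j+1,j}=-\frac12$. Then $\|B\|\le1$, $\|B^{-1}\|\le2k$ and $B\mathbf 1=e_1/2$.

For $\rho>0$, let $u^\circ=[\rho\mathbf 1/\sqrt k]$. It has norm $\rho$, and its tail has norm $\rho/\sqrt2$. Its image $Au^\circ=\rho b/(2\sqrt k)$ is known from $b$.

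For a weight vector $v=(a,u,\dots)$ with $a\in\mathbb R$ and $u\in\mathbb R^N$, put
$$r(v)=A(u-au^\circ),\qquad e(v)=\|u-au^\circ\|.$$
Call $v$ blind if $u$ is. Then
$$\frac{e(v)}{2k}\le\|r(v)\|\le e(v)\le\sqrt{1+\rho^2}\,\|v\|,\tag{5}$$
$$e(v)\ge\frac{\rho|a|}{\sqrt2}-\eta\|v\|\quad\text{if $v$ is blind.}\tag{6}$$

### A.2. Proof of Theorem 3.1

One extra pass computes the patterns of the gates. We therefore use the difference chain with $T+1$ in place of $T$ and $\max\{m,P\}$ in place of $m$. Thus $k=2(T+1)\le4T$. Set
$$\rho=\min\Big\{\frac1{20},\frac1{1000\lambda k}\Big\},\qquad\eta=\frac\rho{10},\qquad\nu=\frac1{\sqrt{2+\rho^2}},$$
$$\beta=16\lambda\nu,\qquad\omega=\frac1{2\sqrt\kappa},\qquad M=\Big\lceil\Big(\frac{128N}{\beta\rho^2}\Big)^2\Big\rceil.$$
Note that $0.7\le\nu\le1/\sqrt2$.

**Step 1: the data.** There is a multiset $\mathcal S\subseteq\{\pm1\}^N$ of size $O(N^2)$ whose uniform distribution has unbiased, 4-wise independent coordinates (Alon et al., 1986). Put $t_s(v)=\langle s,r(v)\rangle$. Averaging over $s\in\mathcal S$ gives $\mathbb E_st_s^2=\|r\|^2$ and $\mathbb E_st_s^4\le3\|r\|^4$. By the Paley–Zygmund inequality,
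$$\Pr_s\big(|t_s(v)|\ge\|r(v)\|/2\big)\ge3/16.\tag{7}$$

Weights are $v=(a,u,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^M$. Let $c_0=1/(4\sqrt{|\mathcal S|M})$. Define $X$ and a vector $z$ by the following rows.

| Rows | Entries of $Xv$ | Entries of $z$ |
|---|---|---|
| two *anchor* rows | $\pm\omega a$ | $\lambda\nu(1+\rho^2)/\omega$ each |
| two *outer* rows for each $s\in\mathcal S$, $j\in[M]$ | $c_0\big(t_s(v)\pm\beta\sqrt M\,w_j\big)$ | $c_0$ each |
| one *inner* row for each $s\in\mathcal S$, $j\in[M]$ | $c_0\,t_s(v)$ | $-2c_0$ |

Given $b$, a pass with $X$ can be simulated by a pass with $A$. By (1) and (5),
$$\|Xv\|^2=2\omega^2a^2+\tfrac3{16}\|r(v)\|^2+\tfrac18\beta^2\|w\|^2\le\|v\|^2,\qquad\|z\|^2\le\tfrac38+8\lambda R\le0.4.$$
Write $\chi_j=\sqrt M|w_j|$, and let $\mathbb E_j$ be the average over $j\in[M]$. Identity (2) gives
$$\psi(v):=\langle z,(Xv)_+\rangle=\lambda\nu(1+\rho^2)|a|+\mathbb E_s\mathbb E_j\Big(\lambda\nu\chi_j-\frac{|t_s(v)|}{16}\Big)_+\ \ge0.\tag{8}$$

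For signs $\varsigma=(\varsigma_0,\dots,\varsigma_M)$, define the unit vector
$$v_\varsigma=\nu\big(\varsigma_0,\ \varsigma_0u^\circ,\ (\varsigma_j/\sqrt M)_{j\in[M]}\big).$$
It satisfies $r(v_\varsigma)=0$ and $\psi(v_\varsigma)=\lambda$. The vector $Xv_\varsigma$ does not depend on $U,V$, and its entrywise absolute value does not depend on $\varsigma$. Moreover,
$$R^2\|Xv_\varsigma\|^2\le\lambda R/4+8(\lambda R)^2\le\lambda R/2.\tag{9}$$

**Step 2: blind neurons correlate less.** We claim that
$$\psi(v)\le\lambda\|v\|\ \text{ for all }v,\qquad\psi(v)\le\lambda(1-\rho^2/6)\|v\|\ \text{ for blind }v.\tag{10}$$
Assume $\|v\|=1$. Let $\varsigma$ be the signs of $(a,w)$, with ties broken arbitrarily. Put $\vartheta=\|v-v_\varsigma\|$ and $e=e(v)$. Then
$$1-\frac{\vartheta^2}2=\langle v,v_\varsigma\rangle=\nu\Big[(1+\rho^2)|a|+\varsigma_0\langle u-au^\circ,u^\circ\rangle+\mathbb E_j\chi_j\Big].$$
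Insert this into (8), write $(x-x')_+=x-\min\{x,x'\}$, and apply (7) and (5). This gives
$$\psi(v)\le\lambda\Big(1-\frac{\vartheta^2}2\Big)+\lambda\nu\rho e-\frac3{16}\,\mathbb E_j\min\Big\{\lambda\nu\chi_j,\frac e{64k}\Big\}.\tag{11}$$
Also $e=e(v-v_\varsigma)\le\sqrt{1+\rho^2}\,\vartheta$, so $\nu e\le\vartheta$.

If $\vartheta\ge4\rho$, then (11) gives $\psi(v)\le\lambda(1-\vartheta^2/4)\le\lambda(1-4\rho^2)$. Both claims follow.

Now let $\vartheta<4\rho\le0.2$. Since $\mathbb E_j(\chi_j-\nu)^2\le\vartheta^2\le0.04$, at least half of the indices have $\chi_j\ge0.4$. The term subtracted in (11) is therefore at least
$$\frac3{32}\min\Big\{0.4\lambda\nu,\frac e{64k}\Big\}\ge2\lambda\nu\rho e.$$
Here we used $2\rho e\le0.021$ and $2\lambda\nu\rho\le\sqrt2/(1000k)\le3/(2048k)$. Hence $\psi(v)\le\lambda-\lambda\nu\rho e$, which gives the first claim. We also have $|a|\ge\nu-\vartheta\ge1/2$. If $v$ is blind, (6) gives $e\ge\rho/4$, and the second claim follows from $\nu/4\ge1/6$.

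**Step 3: the labels.** Let $v_{\mathbf 1}$ be $v_\varsigma$ with all signs positive. Put $y=z+h^*$, where
$$h^*=R\,(Xv_{\mathbf 1})_+\ \text{ in case (a)},\qquad h^*=\tfrac R2|Xv_{\mathbf 1}|\ \text{ in case (b)}.$$
The labels do not depend on $U,V$, and $\|y\|\le1$ by (9).

In case (a), $h^*$ is the output of the neuron $Rv_{\mathbf 1}$. In case (b), it is the output of the two neurons $\pm Rv_{\mathbf 1}/2$, both with $\sigma=1$. In both cases $\langle z,h^*\rangle=\lambda R$. With $F^*=\frac12\|z\|^2+\lambda R$, expanding the square gives
$$F(\mathcal N)-F^*=\tfrac12\|h_{\mathcal N}-h^*\|^2+\sum_j\big(\lambda\|v_j\|-\sigma_j\psi(v_j)\big).\tag{12}$$
All terms are nonnegative by (8) and (10). So $F^*$ is the global minimum, and the planted network attains it.

**Step 4: the error of a method.** Let $\varphi$ be the fraction of $\|\mathcal N\|$ carried by blind neurons, with $\varphi=1$ if $\|\mathcal N\|=0$. Extend the method by selecting one of its neurons with probability proportional to its norm, or the zero vector if $\|\mathcal N\|=0$. Lemma A.1 applied to this extension gives $\mathbb E\varphi\ge3/4$.

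If $\|\mathcal N\|\ge R/2$, then (10) and (12) give $F(\mathcal N)-F^*\ge\varphi\lambda R\rho^2/12$.

Otherwise, the two anchor entries of $h_{\mathcal N}$ sum to at most $\omega R/2$, while those of $h^*$ sum to $\omega\nu R\ge0.7\,\omega R$. Then
$$\tfrac12\|h_{\mathcal N}-h^*\|^2\ge\tfrac14(0.2\,\omega R)^2=\lambda R/400\ge\lambda R\rho^2/12.$$
Combining the two cases,
$$\mathbb E\,F(\mathcal N)-F^*\ge\lambda R\rho^2/16.\tag{13}$$

**Step 5: the gate in case (a).** Take $g=(1,0,\mathbf 1)$. Almost surely $0<|t_s(g)|\le\sqrt N<\beta\sqrt M$ for all $s$. So $Xg$ has no zero entry, and $g$ is interior to its cone. On anchor and outer rows, $Xv_{\mathbf 1}$ has the signs of $Xg$. On inner rows it vanishes. Hence $Rv_{\mathbf 1}$ lies in the cone, and $p_R=F^*$.

**Step 6: Gaussian gates in case (b).** For a Gaussian gate $g=(g_a,g_u,g_w)$, call $j\in[M]$ *bad* if $\beta\sqrt M|g_{w,j}|\le\max_s|t_s(g)|$. The maximum is independent of $g_w$, and its mean is at most $\sqrt N\,\mathbb E\|r(g)\|\le2N$. So each index is bad with probability
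$$\pi_0\le\frac{2N}{\beta\sqrt M}\le\frac{\rho^2}{64}.$$

Let $v(g)=v_\varsigma$, where $\varsigma$ lists the signs of $(g_a,g_w)$. Obtain $\tilde v(g)$ from $v(g)$ by setting $w_j=0$ for all bad $j$. Every entry of $X\tilde v(g)$ is zero or has the sign of the corresponding entry of $Xg$. Thus the network $\tilde{\mathcal N}=\{(1,R\tilde v(g_i)/P)\}_{i\le P}$ is feasible for C-ReLU and has norm at most $R$.

We evaluate (12) at $\tilde{\mathcal N}$. By (8), the sum has mean at most $\lambda R\pi_0$. The vector $h'=\frac RP\sum_i(Xv(g_i))_+$ has mean $h^*$, by the symmetry $g\mapsto-g$. Independence, Jensen's inequality and (9) give
$$\mathbb E\|h'-h^*\|^2\le\frac{\lambda R}{2P},\qquad\mathbb E\|h_{\tilde{\mathcal N}}-h'\|^2\le\frac{\lambda R\pi_0}2.$$
Since $1/\rho\le200T$, we have $P\ge64/\rho^2$. Therefore
$$\mathbb E\,p_R-F^*\le\lambda R\Big(\frac1{2P}+\frac{3\pi_0}2\Big)\le\frac{\lambda R\rho^2}{32}.$$

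In both cases, (13) now gives $\mathbb E[F(\mathcal N)-p_R]\ge\lambda R\rho^2/32$. The theorem follows from $\rho\ge\min\{1/20,\,1/(4000\lambda T)\}$. ∎

### A.3. Proof of Proposition 3.2

Let $q\in(0,1)$ solve $q+1/q=2+4/\kappa$. Then $q\ge e^{-2/\sqrt\kappa}$. Choose $k\ge2T$ with $q^{2k}\le1/2$. Take $B_{11}=\frac12\kappa^{-1/4}$, $B_{jj}=\frac12$ for $j\ge2$, and $B_{j+1,j}=-\frac12$. Let $X=A$, and use the gate $0$, whose pattern is $I$.

Let $\phi_j$ be a positive multiple of $q^j+q^{2k+1-j}$, scaled so that $\|\phi\|=R$. Then $q\phi_j\le\phi_{j+1}\le\phi_j$, and the entries $2,\dots,k$ of $(B^\top B+I/\kappa)\phi$ vanish. So $(B^\top B+I/\kappa)\phi=y_1B^\top e_1$, where
$$0\le y_1=\frac{B_{11}^2\phi_1+(\phi_1-\phi_2)/4+\phi_1/\kappa}{B_{11}}\le3.5\,\kappa^{-1/4}\phi_1.$$
Also $R^2\ge\phi_1^2(1-q^{2k})/(1-q^2)\ge\phi_1^2\sqrt\kappa/8$. Hence $y_1\le10\sqrt{\lambda R}\le1$.

Put $y=y_1b$, $u^*=[\phi]$ and $z=y-Au^*$. Then $A^\top z=\lambda u^*/R$. So $u^*$ is optimal, $\|z\|\le\|y\|$, and the error at $u$ equals
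$$\tfrac12\|A(u-u^*)\|^2+\lambda\big(\|u\|-\langle u,u^*\rangle/R\big).$$

If $\|u\|\le R/2$, then $\langle z,A(u^*-u)\rangle\ge\lambda R/2$. The first term is then at least $\lambda R/800$.

Suppose instead that $\|u\|>R/2$ and that $u$ is blind with $\eta=q^T/10$. Since $\phi$ is decreasing and $k\ge2T$, we have $\|\operatorname{tail}(u^*)\|^2\ge q^{2T}R^2/2$. The unit vectors $u/\|u\|$ and $u^*/R$ are thus at distance at least $0.6\,q^T$. The second term is then at least $\lambda Rq^{2T}/12$.

By Lemma A.1, the expected error is at least $\frac34\cdot\lambda Rq^{2T}/800$. ∎

### A.4. Proof of Proposition 3.3

Use the difference chain with $\rho=1/4$ and $\eta=1/(12C)$, and let $\tau=\eta/(2k\sqrt N)$. Weights are $v=(a,u,c,c')$ with $a,c,c'\in\mathbb R$. The entries of $Xv$ are
$$\tfrac12(a\pm c)\qquad\text{and}\qquad\tfrac14\big(\tau c'\pm r(v)_j\big),\quad j\in[N].$$
Then $\|X\|\le1$. The gate $g=(\tau,0,0,1)$ has $Xg>0$, and its cone is
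$$\mathcal K=\{v:\ |c|\le a,\ \|r(v)\|_\infty\le\tau c'\}.$$

Let $e_c=(0,0,1,0)$ and $y=Xe_c$. The loss $\frac12\|Xv-y\|^2$ is at least $\frac14(1-c)^2$, with equality on the line $\mathbb Re_c$. So $u^*=e_c/2$. None of $y$, $g$, the pattern and $u^*$ depends on $U,V$.

For $c>0$, the vectors $\frac c2(1,u^\circ,\pm1,0)$ lie in $\mathcal K$. They decompose $ce_c$ with total norm at most $\frac32c$. Taking $c=1/2$ gives the stated decomposition of $u^*$. Taking $c=1/4$ shows that the minimum of C-ReLU is at most $15/64$.

By Lemma A.1, the sum $\bar v=v+w$ of the returned vectors is blind with probability at least $3/4$. Suppose this holds and $v,w\in\mathcal K$. Then $\bar v\in\mathcal K$, so $\|r(\bar v)\|\le\sqrt N\tau\|\bar v\|$. By (5), $e(\bar v)\le\eta\|\bar v\|$. By (6), the first coordinate of $\bar v$ satisfies $\bar a\le8\sqrt2\,\eta\|\bar v\|\le\|\bar v\|/C$.

Let $c$ now denote the $e_c$ coordinate of $v-w$. Since $|c|\le\bar a$, we obtain
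$$\|v\|+\|w\|\ge C|c|.$$
This proves the first claim. The C-ReLU objective is at least $\frac14(1-c)^2+\frac C4|c|\ge\frac14$, which proves the second. ∎

## B. Matching Methods: Proofs

### B.1. Proof of Lemma 4.1

Writing the squared loss through its conjugate gives
$$\Phi(v)=\max_{\xi\in\mathbb R^n\times\Gamma^J}\Big\{-q_0(\xi)+\sum_i\big(\lambda\|v_i\|-\langle c_i(\xi),v_i\rangle\big)\Big\}.\tag{14}$$

(i) For every real $t$, we have $R(t-\lambda)\le\frac\kappa2(t^2-\lambda^2)$. If $\sum_i\|v_i\|\le R$, then (14) gives
$$\Phi(v)\ge-q_0(\xi)-R\max_i(\|c_i(\xi)\|-\lambda)_+\ge-G(\xi).$$
At feasible points, $\Phi$ equals the objective of the corresponding program.

(ii) Let $\hat z=y-\sum_i\sigma_iD_iX\hat v_i$. Since $\Phi(\hat v)\le\Phi(0)\le1/2$, we have $\|\hat z\|\le1$. The optimality conditions for $\hat v$ give maximizers $\hat\gamma_i\in\Gamma$ of $\langle-\gamma,S_iX\hat v_i\rangle$ such that $\Pi_ic_i(\hat\xi)\in\lambda\Pi_i\,\partial\|\hat v_i\|$. Hence
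$$\|\Pi_ic_i(\hat\xi)\|\le\lambda,\qquad\langle c_i(\hat\xi),\hat v_i\rangle=\lambda\|\hat v_i\|.$$
The first relation gives $\hat G(\hat\xi)=q_0(\hat\xi)$. Since $\hat\xi$ attains the maximum in (14), the second gives $\Phi(\hat v)=-q_0(\hat\xi)$.

(iii) The difference $q_i-\hat q_i=\frac\kappa2\|(I-\Pi_i)c_i\|^2$ has zero value and zero gradient at such a point.

(iv) For every $v$, we have $(Xv)_+=D_iXv+(S_iXv)_-$. Let $E=\sum_i\|(S_iX\hat v_i)_-\|$. Then $\|h_{\mathcal N}-y\|\le\|\hat z\|+E$. From $\frac12\|\hat z\|^2+E\le\Phi(\hat v)\le\frac12$ we get $\|\hat z\|\le1-E$. Therefore
$$\tfrac12\|h_{\mathcal N}-y\|^2\le\tfrac12\|\hat z\|^2+(1-E)E+\tfrac12E^2\le\tfrac12\|\hat z\|^2+E.$$
Adding the regularizer completes the proof. ∎

### B.2. Proof of Theorem 4.2

We use the following result (Nesterov, 2004, §2.3.3). If $G$ is a maximum of finitely many $1$-strongly convex, $L$-smooth functions, then scheme (3) satisfies
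$$G(z^T)-\min G\le2(1-L^{-1/2})^T\big(G(z^0)-\min G\big).$$

The functions $\hat q_i$ satisfy these hypotheses with $L=1+\kappa$. By Lemma 4.1(iii), running (3) on them produces the same iterates as running it on the $q_i$, and $\hat G(z^T)=G(z^T)$. Moreover, $\hat G(0)=0$ and $\min\hat G\ge\min q_0\ge-1/2$. Parts (i) and (ii) of the lemma now give
$$-p_R^{\rm G}\le G(z^T)=\hat G(z^T)\le\min\hat G+e^{-T/\sqrt L}\le-\Phi(\hat v)+e^{-T/\sqrt L}.\qquad∎$$

### B.3. Proof of Theorem 4.3

**Lemma B.1.** *Let $\theta,\theta'\in\Omega$ with $\mu>0$. Put $\delta_i=\|\gamma_i'-\gamma_i\|$ and $h_i=|\sqrt{\mu_i'}-\sqrt{\mu_i}|$. Then*
$$\mathcal B(\theta',\theta)\ge\tfrac12\|z'-z\|^2+\tfrac12\sum_i\mu_i'\delta_i^2+\sum_ih_i^2.$$

*Proof.* Direct calculation gives
$$\mathcal B(\theta',\theta)=\tfrac12\|z'-z\|^2+\sum_i\Big[\mu_i'\delta_i^2+2(\mu_i'-\mu_i)\langle\gamma_i,\gamma_i'-\gamma_i\rangle\Big]+12\,\mathrm{KL}(\mu'\|\mu).\tag{15}$$
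Vectors in $\Gamma$ are nonnegative with norm at most one, so $\delta_i^2\le2$. Also $|\mu_i'-\mu_i|\le2h_i\sqrt{\mu_i'}+h_i^2$. The $i$-th cross term therefore has absolute value at most
$$4h_i\sqrt{\mu_i'}\,\delta_i+3h_i^2\le\tfrac12\mu_i'\delta_i^2+11h_i^2.$$
Finally, $\mathrm{KL}(\mu'\|\mu)\ge\sum_ih_i^2$. ∎

**The step exists.** Fix $\theta'\in\Omega$, and minimize $\langle\mathcal H_t(\theta'),\theta\rangle+4L\mathcal B(\theta,\theta^{t-1})$ over the compact convex set $\Omega$. Every minimizer has $\mu>0$, because the entropy has infinite slope at the boundary. By Lemma B.1 the minimizer is unique, so it depends continuously on $\theta'$. Brouwer's theorem gives a solution of (4).

**Acceleration.** Let $A_t=t(t+1)/2$ and $\Delta_t=\|z^t-z^{t-1}\|$. We have
$$\bar\xi^t-\zeta^t=\alpha_t(\xi^t-\xi^{t-1}),\qquad\|c_i(\xi^t-\xi^{t-1})\|^2\le2\Delta_t^2+2(\delta_i^t)^2.$$
Expanding the quadratic $q_i$ around $\zeta^t$, and using $l_i^t\le q_i$, gives
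$$q_i(\bar\xi^t)\le(1-\alpha_t)\,q_i(\bar\xi^{t-1})+\alpha_t\,l_i^t(\xi^t)+\tfrac L2\alpha_t^2\big(\Delta_t^2+(\delta_i^t)^2\big).$$
Multiply by $A_t$ and sum over $t$. Since $A_t(1-\alpha_t)=A_{t-1}$, $A_t\alpha_t=t$ and $A_t\alpha_t^2\le2$,
$$A_T\,q_i(\bar\xi^T)\le\sum_{t=1}^T\Big[t\,l_i^t(\xi^t)+L\Delta_t^2+L(\delta_i^t)^2\Big].\tag{16}$$

**The proximal steps.** The function $H_t$ is affine in each argument, so
$$\langle\mathcal H_t(\theta^t),\theta^t-\theta\rangle=H_t(\xi^t,\mu)-H_t(\xi,\mu^t).$$
The optimality condition for (4) and the three-point identity give, for every $\theta=(\xi,\mu)\in\Omega$,
$$H_t(\xi^t,\mu)-H_t(\xi,\mu^t)\le4L\big[\mathcal B(\theta,\theta^{t-1})-\mathcal B(\theta,\theta^t)-\mathcal B(\theta^t,\theta^{t-1})\big].\tag{17}$$

Fix $i\in\{0,\dots,J\}$ and take $\theta=(\hat\xi,e_i)$, with $\hat\xi$ from Lemma 4.1(ii). By part (iii), each $l_j^t$ is also a linearization of the convex function $\hat q_j$. Hence $l_j^t(\hat\xi)\le\hat q_j(\hat\xi)\le-\Phi(\hat v)$. Summing (17) gives
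$$\sum_t\Big[t\,l_i^t(\xi^t)+L(\delta_i^{t-1})^2\Big]\le-A_T\Phi(\hat v)+4L\,\mathcal B(\theta,\theta^0)+L\sum_t\Big[\sum_j\mu_j^t(\delta_j^{t-1})^2-4\,\mathcal B(\theta^t,\theta^{t-1})\Big].\tag{18}$$

With $h_j^t=\big|\sqrt{\mu_j^t}-\sqrt{\mu_j^{t-1}}\big|$, we have
$$\mu_j^t(\delta_j^{t-1})^2\le2\mu_j^{t-1}(\delta_j^{t-1})^2+4(h_j^t)^2.$$
By Lemma B.1 and $\delta_j^0=0$, the last sum over $t$ in (18) is therefore at most $-2\sum_t\Delta_t^2$. By (15), $\mathcal B(\theta,\theta^0)\le\frac32+12\log(J+1)$.

Combine (16) and (18), bounding the remaining term by $L(\delta_i^T)^2\le2L$. This gives
$$A_T\big(q_i(\bar\xi^T)+\Phi(\hat v)\big)\le L\big(8+48\log(J+1)\big)\le56L\log(J+1).$$
Maximize over $i$, and apply parts (i) and (iv) of Lemma 4.1. Since $A_T\ge T^2/2$,
$$F(\mathcal N)\le\Phi(\hat v)\le-G(\bar\xi^T)+\frac{112L\log(J+1)}{T^2}\le p_R+\frac{112\,(1+2\kappa)\log(2P+1)}{T^2}.\qquad∎$$
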